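\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\sym}{\mathfrak{sym}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\EMD}{\operatorname{EMD}}

\title{Orbit regression:\ Optimal rates for learning\\ the symmetries of a manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the Lie algebra of linear symmetries of a compact $C^k$ manifold can be estimated from $n$ draws of an invariant distribution.
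The answer is governed by the codimension $s$ of the typical orbit in the manifold.
For $s=0$, $s=1$, $s=2$ and $s\geq3$, we achieve errors of order
\[
0,\qquad n^{-k-1}(\log n)^{1-k},\qquad n^{-(k+1)/2}(\log n)^{-1/2},\qquad n^{-k/s-1/2},
\]
respectively.
We prove that these rates are optimal, logarithms included, whenever the manifold consists of principal orbits of the ambient space.
\end{abstract}

\section{Introduction}

Data augmentation enlarges a training set by applying transformations that preserve the underlying distribution.
When these transformations form a Lie group, they lower the effective dimension of the learning problem to that of the orbit space.
This has been quantified for regression by Tahmasebi and Jegelka~\cite{TahmasebiJ} when the group is known, and by Christie and Aston~\cite{ChristieA} when it is not.
Of course, a group that is learned from data is only approximately correct, and its errors are passed on to the augmented points.

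Cahill, Mixon and Parshall~\cite{CahillMP} introduced Lie PCA to learn the linear symmetries of a manifold $M\subseteq\R^d$.
Their method estimates tangent spaces from a sample and then looks for linear vector fields that are nearly tangent.
For subspaces and quadrics, they count how many \emph{exact} tangent spaces determine the Lie algebra; see~\cite{OttoZKB,BiaggiDGMM} for related exact computations.
Later work allows for estimated tangent spaces.
Ennes and Tinarrage~\cite{EnnesT} proved that Lie PCA is stable on orbits of compact groups, and Kreider, Harlim and Huang~\cite{KreiderHH} obtained convergence rates for a similar method for differential equations.
These analyses control the error in the Lie algebra through the error in the tangent spaces.
For $C^k$ manifolds of dimension $r$, Aamari and Levrard~\cite{AamariL} showed that, up to logarithms, the optimal error is $n^{-(k-1)/r}$ for tangent spaces and $n^{-k/r}$ for the manifold itself.

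In this paper, we ask what the points themselves know about the symmetries.
Imagine $n$ random points on a torus of revolution with an unknown $C^2$ profile curve.
Local PCA finds the tangent planes to within about $n^{-1/2}$.
Someone who was told the axis could find the profile to within about $n^{-2}$.
How accurately can the axis be found?
The answer turns out to be $1/(n^3\log n)$.
More generally, if the typical orbit has codimension $s$ in $M$, then we estimate the Lie algebra with error of order
\begin{equation}
\label{eq.rate}
\rho_n:=
\begin{cases}
0&\text{if }s=0,\\
n^{-k-1}(\log n)^{1-k}&\text{if }s=1,\\
n^{-(k+1)/2}(\log n)^{-1/2}&\text{if }s=2,\\
n^{-k/s-1/2}&\text{if }s\geq3.
\end{cases}
\end{equation}
Under a condition on the orbits that holds for every free action, we show that no estimator does better.
The dimension of $M$ does not appear in~\eqref{eq.rate}, and the rate is always faster than $n^{-1/2}$.
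To our knowledge, these are the first minimax rates for this problem.

Our estimator slides half of the sample along the orbits of a candidate group, interpolates the result, and regresses the residuals of the other half on linear vector fields.
Several of the ingredients are classical.
Sample splitting and orthogonality to a nuisance function come from semiparametric statistics~\cite{Bickel,Robinson}.
Here the orthogonality results from averaging over the group, much as in~\cite{BerthetBEW}.
The exponent $k/s+1/2$ is Bakhvalov's exponent for randomized integration~\cite{Bakhvalov}, and it arises for the same reason, namely that interpolation errors average out (see also~\cite{LelucPSZ}).
The additional gains for $s=1$ and $s=2$ come from samples whose orbits are unusually close, and a similar use of close design points appears in variance estimation~\cite{ShenGWH}.

Section~2 derives the estimator, and Section~3 bounds its error.
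We prove the matching lower bound in Section~4.
Section~5 records a consequence for data augmentation, and Section~6 lists what remains open.

\section{Derivation of orbit regression}

Fix an integer $k\geq2$.
By a \textbf{manifold}, we mean a compact connected $C^k$ submanifold $M\subseteq\R^d$ without boundary that has positive dimension and spans $\R^d$.
As in~\cite{CahillMP}, put
\[
\Sym(M):=\{A\in\operatorname{GL}(d):AM=M\},
\qquad
S_xM:=\{A\in\R^{d\times d}:Ax\in T_xM\}.
\]
The closed group $\Sym(M)$ is compact, since its members and their inverses send a fixed basis into the bounded set $M$.
We write $G(M)$ for its identity component and $\sym(M)$ for its Lie algebra.
A vector field is tangent to $M$ precisely when its flow preserves $M$, and so
\begin{equation}
\label{eq.intersection}
\sym(M)=\bigcap_{x\in M}S_xM.
\end{equation}
The \textbf{cohomogeneity} of $M$ is the smallest codimension in $M$ of an orbit of $G(M)$.
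A probability measure on $M$ is \textbf{admissible} if it is $G(M)$-invariant and has a positive Lipschitz density with respect to volume.
We observe independent draws $\{x_i\}_{i\in[n]}$ from such a measure, and we measure the error of an estimate $\mathfrak{a}$ by
\[
\dist(\mathfrak{a},\sym(M)):=\|\operatorname{proj}_{\mathfrak{a}}-\operatorname{proj}_{\sym(M)}\|.
\]

We first work in a fixed neighborhood of a known admissible measure $\mu_0$, called the \textbf{pilot}.
(Theorem~\ref{thm.no pilot} removes the pilot.)
Let $M_0$ denote its support, with dimension $r$ and cohomogeneity $s$.
Put $G:=G(M_0)$ and $\g:=\sym(M_0)$, and assume $\ell:=\dim\g\geq1$.
After a linear change of coordinates, which only affects constants, we have $G\subseteq\operatorname{O}(d)$.
Let $\|\cdot\|_j$ denote the $W^{j,\infty}$ norm, computed on $M_0$ in a fixed finite atlas.
The \textbf{local model} $\mathcal{P}(\mu_0,\epsilon,L)$ consists of the admissible measures $\mu=\phi_*(q\mu_0)$ for which $\phi\colon M_0\to\R^d$ and $q\colon M_0\to(0,\infty)$ satisfy
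\[
\|\phi-\id\|_1\leq\epsilon,
\qquad
\|\phi-\id\|_k\leq L,
\qquad
\|\log q\|_1\leq L,
\qquad
\dim\sym(\phi(M_0))=\ell.
\]
We always write $M$ for the support of $\mu$.
The positive constants $c$ and $C$, and those implicit in $O(\cdot)$, may change from line to line.
They depend only on $k$, $\mu_0$, $L$ and any subscripts.
Matrices carry the Frobenius norm, and $dg$ denotes the Haar probability measure on $G$.

Let $\mathfrak{c}$ denote the space of matrices that commute with $G$, and put $\p:=(\g+\mathfrak{c})^\perp$.
This subspace parameterizes the symmetry groups in the local model:

\begin{lemma}
\label{lem.rigidity}
Given $\eta>0$, every manifold $M$ that is sufficiently close to $M_0$ in Hausdorff distance satisfies $\dim\sym(M)\leq\ell$.
In the case of equality, $G(M)=e^\theta Ge^{-\theta}$ for some $\theta\in\p$ with $\|\theta\|\leq\eta$.
\end{lemma}

We deduce this from a theorem of Montgomery and Zippin~\cite{MontgomeryZ} (see also~\cite{Palais}):

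\begin{proposition}
\label{prop.MZ}
Let $K$ be a compact subgroup of a Lie group, and let $W$ be a neighborhood of the identity.
Then $K$ has a neighborhood in which every subgroup is contained in $gKg^{-1}$ for some $g\in W$.
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem.rigidity}]
Suppose $M_j\to M_0$ and $g_j\in\Sym(M_j)$.
The sets $M_j$ are uniformly bounded and contain bases that converge to a basis.
Hence the matrices $g_j^{\pm1}$ are bounded, and every limit point of $\{g_j\}$ lies in $\Sym(M_0)$.
It follows that $\Sym(M)$ lies in any prescribed neighborhood of $\Sym(M_0)$ once $M$ is close to $M_0$.
Proposition~\ref{prop.MZ} then gives $G(M)\subseteq gGg^{-1}$ with $g$ close to $\id$, and these connected groups coincide if their dimensions do.
Finally, the map $(\theta,B,A)\mapsto e^\theta e^Be^A$ on $\p\times\mathfrak{c}\times\g$ is a submersion at the origin.
Thus $g=e^\theta e^Be^A$ with $\theta$ small, and $gGg^{-1}=e^\theta Ge^{-\theta}$.
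\end{proof}

Next, we express nearby manifolds as graphs.
The normal bundle of $M_0$ is only $C^{k-1}$, so we smooth it.
Uniformly approximate $z\mapsto\operatorname{proj}_{N_zM_0}$ by a polynomial map into the symmetric matrices, average over $G$ to make this map equivariant, and let $E_z$ be the sum of the eigenspaces at $z$ with eigenvalue greater than $1/2$.
Then $E$ is a $G$-invariant $C^k$ bundle complementary to $TM_0$.
By the inverse function theorem, the formula $\pi(z+e):=z$ for small $e\in E_z$ defines an equivariant $C^k$ map on a neighborhood of $M_0$.
Define $X_z\colon\R^{d\times d}\to E_z$ by
\[
X_zA:=(\id-D\pi(z))Az,
\]
and note that $\ker X_z=S_zM_0$.
A \textbf{section} is a map $v\colon M_0\to\R^d$ with $v(z)\in E_z$, and its \textbf{graph} is $\{z+v(z):z\in M_0\}$.
The following describes how a linear map moves a graph:

\begin{lemma}
\label{lem.graph}
Take a matrix $A$ and $C^1$ sections $v$ and $w$ with $\|A\|$, $\|v\|_1$ and $\|w\|_1$ at most a sufficiently small constant.
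There are a diffeomorphism $\psi_v$ of $M_0$ and a section $v^A$ such that
\[
(\id+A)(z+v(z))=\psi_v(z)+v^A(\psi_v(z))
\]
for every $z\in M_0$.
Furthermore,
\begin{itemize}
\item[(a)]
$v^A(z)$ depends only on the values of $v$ within distance $C\|A\|$ of $z$,
\item[(b)]
if $\|\log q\|_1\leq K$, then $(\psi_v)_*(q\mu_0)=\tilde{q}\mu_0$ with $\|\tilde{q}-q\|_0\leq C_K\|A\|$,
\item[(c)]
$\|(v^A-v)-(w^A-w)\|_0\leq C\|A\|\|v-w\|_1$, and
\item[(d)]
$|v^A(z)-v(z)-X_zA|\leq C\|A\|(\|A\|+\|v\|_1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $F(x):=\pi(x+Ax)-\pi(x)$ and $\tilde{F}(x):=Ax-F(x)$.
Since $\pi$ is $C^2$, both maps have supremum and Lipschitz constant $O(\|A\|)$ near $M_0$.
Then $\psi_v(z):=z+F(z+v(z))$ satisfies $\|\psi_v-\id\|_1=O(\|A\|)$, and so it is a diffeomorphism with Jacobian $1+O(\|A\|)$.
This gives (b).
Fix $z$, and put $z_v:=\psi_v^{-1}(z)$ and $x_v:=z_v+v(z_v)$.
Then
\[
z_v=z-F(x_v),
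\qquad
v^A(z)=v(z_v)+\tilde{F}(x_v),
\]
which gives (a).
Next, $|z_v-z_w|\leq C\|A\||x_v-x_w|$ and $|x_v-x_w|\leq C|z_v-z_w|+\|v-w\|_0$, and so $|x_v-x_w|\leq2\|v-w\|_0$.
The value at $z$ of the difference in (c) is
\[
\big[v(z_v)-v(z_w)\big]+\big[(v-w)(z_w)-(v-w)(z)\big]+\big[\tilde{F}(x_v)-\tilde{F}(x_w)\big],
\]
and each bracket is $O(\|A\|\|v-w\|_1)$.
For (d), apply (c) with $w=0$, in which case $w^A(z)=\tilde{F}(z)+O(\|A\|^2)=X_zA+O(\|A\|^2)$.
\end{proof}

Given a small $\eta>0$, put $\Theta:=\{\theta\in\p:\|\theta\|\leq\eta\}$.
The last two lemmas turn our problem into a regression:

\begin{lemma}
\label{lem.regression}
If $\epsilon$ is sufficiently small in terms of $\eta$, then every $\mu\in\mathcal{P}(\mu_0,\epsilon,L)$ is the law of $e^{\theta_\star}(z+v(z))$ with $z\sim q\mu_0$, where $\theta_\star\in\Theta$, $G(M)=e^{\theta_\star}Ge^{-\theta_\star}$, the section $v$ is $G$-equivariant, the function $q$ is $G$-invariant, and
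\[
\|v\|_1\leq C\eta,
\qquad
\|v\|_k\leq C,
\qquad
\|\log q\|_1\leq C.
\]
Moreover, fix $\theta\in\Theta$ and put $\Delta:=\theta_\star-\theta$.
If $x\sim\mu$, then $e^{-\theta}x=z+\tilde{v}(z)$ with $z\sim\tilde{q}\mu_0$, where
\begin{equation}
\label{eq.regression}
\tilde{v}(z)=v(z)+X_z\Delta+O(\eta\|\Delta\|),
\qquad
\tilde{q}(z)=q(z)+O(\|\Delta\|).
\end{equation}
\end{lemma}

\begin{proof}
Take $\epsilon\leq\eta$ small enough for Lemma~\ref{lem.rigidity} to supply $\theta_\star$.
The map $\psi:=\pi\circ e^{-\theta_\star}\phi$ satisfies $\|\psi-\id\|_1=O(\eta)$ and $\|\psi\|_k=O(1)$, and so it has an inverse with the same bounds.
Hence $e^{-\theta_\star}M$ is the graph of $v:=e^{-\theta_\star}\phi\circ\psi^{-1}-\id$, which obeys the stated bounds.
Let $q\mu_0$ denote the law of $\pi(e^{-\theta_\star}x)$.
The bound on $q$ holds because the Jacobian of $\psi$ is Lipschitz.
Since $\pi$ is equivariant and the law of $e^{-\theta_\star}x$ is $G$-invariant, $v$ is equivariant and $q$ is invariant.
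For~\eqref{eq.regression}, apply Lemma~\ref{lem.graph} with $A:=e^{-\theta}e^{\theta_\star}-\id=\Delta+O(\eta\|\Delta\|)$.
\end{proof}

For the rest of this section, assume $s\geq1$, put $Q:=[0,1]^s$, and restrict each $X_z$ to $\p$.
A \textbf{tube} is a set $U=G\sigma(Q)\subseteq M_0$ such that all points of $\sigma(Q)$ have the same stabilizer $H$ and $(gH,u)\mapsto g\sigma(u)$ is a full-dimensional $C^k$ embedding of $G/H\times Q$ in $M_0$.
It carries the invariant coordinate $u(g\sigma(u)):=u$, which pushes $\mu_0|_U$ to a measure on $Q$ whose density is bounded above and below.
The principal orbits of $M_0$ are dense in $M_0$, and each lies at the center of arbitrarily thin tubes; see Chapter~2 of~\cite{DuistermaatK}.

The unknown section $v$ in~\eqref{eq.regression} is a nuisance, but it is orthogonal to the term we want:

\begin{lemma}
\label{lem.orthogonal}
Define $\Sigma_z:=\int_GX_{gz}^\top X_{gz}\,dg$, an operator on $\p$.
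\begin{itemize}
\item[(a)]
If $e\colon M_0\to\R^d$ is equivariant, then $\int_GX_{gz}^\top e(gz)\,dg=0$ for every $z\in M_0$.
\item[(b)]
There are finitely many disjoint tubes $\{U_\alpha\}$ such that $\sum_\alpha\Sigma_{z_\alpha}\succeq c\cdot\id$ for every choice of points $z_\alpha\in U_\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
(a)
Equivariance of $\pi$ gives $X_{gz}B=gX_z(g^{-1}Bg)$.
Thus, for $B\in\p$,
\[
\int_G\langle X_{gz}B,e(gz)\rangle\,dg
=\Big\langle X_z\Big(\int_Gg^{-1}Bg\,dg\Big),e(z)\Big\rangle
=\langle X_z(\operatorname{proj}_{\mathfrak{c}}B),e(z)\rangle
=0.
\]
(b)
If $B\in\ker\Sigma_z$ for every principal $z$, then $B\in S_zM_0$ for every $z$ by continuity, and so $B\in\g\cap\p=\{0\}$ by~\eqref{eq.intersection}.
Since $\p$ is finite dimensional, the sum of $\Sigma_z$ over finitely many distinct principal orbits is positive definite.
Take thin tubes around these orbits.
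\end{proof}

The operator in (b) is a version of the Lie PCA operator of $M_0$.
It will appear in our normal equations.
It remains to predict $v$, which is a function of only $s$ variables in each tube.
We are free to make predictions only where they are unusually accurate, provided enough fresh samples land there.
This tradeoff produces the rate~\eqref{eq.rate}:

\begin{lemma}
\label{lem.interpolation}
Fix $K\geq1$ and $\kappa\in(0,1)$.
Draw $\{u_j\}_{j\in[n]}$ independently from a distribution on $Q\sqcup\{*\}$ whose density on $Q$ lies between $1/K$ and $K$.
For all large $n$, there is a rule that does not otherwise depend on this distribution, reports failure with probability at most $\kappa$, and otherwise returns a probability density $\omega$ and functions $\lambda_j$ on $Q$ (one for each $u_j\in Q$) such that
\[
\sum_j|\lambda_j|\leq C,
\qquad
\int_Q\omega^2\leq\kappa n,
\qquad
\int_Q\omega^2\Big|f-\sum_jf(u_j)\lambda_j\Big|^2\leq C_{K,\kappa}\cdot n\rho_n^2\|f\|_k^2
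\]
for every $f\in W^{k,\infty}(Q,\R^d)$.
\end{lemma}

\begin{proof}
In this proof, constants other than the bound on $\sum_j|\lambda_j|$ may depend on $K$.
Every $\lambda_j$ vanishes wherever we do not specify it.

\medskip

\textbf{Case I.}
$s\geq2$.
Fix $D:=\binom{s+k-1}{s}$ interior points of $Q$ that are unisolvent for polynomials of degree less than $k$.
Choose $b>0$ so small that the balls of radius $2b$ about these points are disjoint and contained in $Q$, and that the Lagrange polynomials exist and stay bounded when each point moves by at most $b$.
Partition $Q$ into cubes of side $h:=1/\lfloor n^{1/s}\rfloor$.
Call a cube \emph{good} if each of its $D$ rescaled balls of radius $bh$ contains a sample.
Each ball has probability of order $1/n$, and so each cube is good with probability bounded away from zero.
Changing one sample changes the number of good cubes by at most $2$, so this number has variance $O(n)$ by the Efron--Stein inequality.
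Hence there are at least $cn$ good cubes with probability $1-o(1)$, and otherwise we report failure.

In each good cube, select one sample from each ball, and let the corresponding $\lambda_j$ be the Lagrange polynomials on this cube.
Let $t(u)$ denote the distance from $u$ to the first selected sample.
Subtracting a Taylor polynomial from $f$ shows that the interpolation error has gradient $O(h^{k-1}\|f\|_k)$ on the cube.
The error vanishes at the selected samples, and so
\begin{equation}
\label{eq.interp error}
\Big|f(u)-\sum_jf(u_j)\lambda_j(u)\Big|\leq Ch^{k-1}t(u)\|f\|_k.
\end{equation}
If $s\geq3$, let $\omega$ be uniform on the good cubes.
Then $\omega=O(1)$, and the claim follows since $h^{2k}=O(n\rho_n^2)$.

If $s=2$, put $\omega(u):=t(u)^{-2}/Z$ on the annulus $bhn^{-1/4}\leq t(u)\leq bh$ of each good cube.
Each annulus contributes $\frac{\pi}{2}\log n$ to the normalizing constant $Z$, and so $Z\geq cn\log n$.
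Then
\[
\int_Q\omega^2\leq\frac{Cn\cdot h^{-2}n^{1/2}}{Z^2}=o(n),
\qquad
\int_Q\omega^2h^{2k-2}t^2=\frac{h^{2k-2}}{Z}=O(n\rho_n^2),
\]
and the claim follows from~\eqref{eq.interp error}.

\medskip

\textbf{Case II.}
$s=1$.
Partition $Q$ into intervals $I$ of length $1/n$, and put $a:=1/(4k^2)$.
Call $I$ \emph{good} if it contains exactly $k$ samples, say $u_1<\cdots<u_k$, with $u_1$ in the second quarter of $I$ and
\[
t_j:=n(u_j-u_1)\in\big[2n^{-(k-j+2)a},\,n^{-(k-j+1)a}\big]
\qquad
(2\leq j\leq k).
\]
In this case, $t_{j+1}\geq2t_j$, and $Y_I:=1/(t_2\cdots t_k)$ is at most $n^{1/4}$.
Put $Y_I:=0$ if $I$ is not good.
On the event that $I$ contains exactly $k$ samples, their rescaled positions have joint density at least
\[
n(n-1)\cdots(n-k+1)(Kn)^{-k}(1-K/n)^{n-k}\geq c.
\]
Integrating $1/(t_2\cdots t_k)$ gives $\E Y_I\geq c\log^{k-1}n$.
By Efron--Stein, $\sum_IY_I$ has variance $O(n^{3/2})$.
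Hence there is a constant $c_0>0$ such that $\sum_IY_I\geq c_0n\log^{k-1}n$ with probability $1-o(1)$, and otherwise we report failure.

In each good interval, consider the window
\[
[u_1-t_1/n,\,u_1],
\qquad
t_1:=\frac{Y_I}{c_0\kappa n\log^{k-1}n}.
\]
For large $n$, we have $t_1\leq n^{-1/4}\leq t_2$, and the window lies in $I$.
The windows have total length at least $1/(\kappa n)$, so the uniform density $\omega$ on their union satisfies $\int_Q\omega^2\leq\kappa n$.
On each window, let $\lambda_1,\ldots,\lambda_k$ be the Lagrange polynomials for $u_1,\ldots,u_k$.
For $u$ in the window and $i\neq j$, our spacing gives $|u-u_j|\leq4|u_i-u_j|$, and so $|\lambda_i(u)|\leq4^{k-1}$.
Finally, the interpolation error at $u$ is at most
\[
C\|f\|_k\prod_{j\in[k]}|u-u_j|
\leq C\|f\|_k\cdot n^{-k}t_1t_2\cdots t_k
=\frac{C}{c_0\kappa}\cdot\rho_n\|f\|_k.
\qedhere
\]
\end{proof}

We can now assemble one update of a guess $\theta\in\Theta$.
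Given $2m$ samples, write $e^{-\theta}x_i=z_i+y_i$ with $z_i:=\pi(e^{-\theta}x_i)$, so that $y_i=\tilde{v}(z_i)$.
In each tube $U$ from Lemma~\ref{lem.orthogonal}(b), apply Lemma~\ref{lem.interpolation} to $\{u(z_j)\}_{j\in[m]}$, where $u(z):=*$ outside of $U$.
For small $\eta$, Lemma~\ref{lem.regression} lets us take $K=O(1)$.
For $z=g\sigma(u)$, put $R_z:=gP_H$, where $P_H$ is the orthogonal projection onto the vectors fixed by $H$.
This does not depend on the choice of $g$, and $R_{gz}=gR_z$.
On $U$, define
\begin{equation}
\label{eq.prediction}
\omega(z):=\omega(u(z)),
\qquad
\hat{v}(z):=\sum_j\lambda_j(u(z))\cdot R_zR_{z_j}^\top y_j,
\end{equation}
and let both functions vanish outside of the tubes.
Then $\omega$ is invariant and $\hat{v}$ is equivariant.
With the other $m$ samples, we solve
\[
\text{minimize}
\quad
\sum_{i>m}\omega(z_i)|y_i-\hat{v}(z_i)-X_{z_i}B|^2
\quad
\text{subject to}
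\quad
B\in\p.
\]
The normal equations read $\hat\Sigma B=\hat{b}$, where
\begin{equation}
\label{eq.normal}
\hat\Sigma:=\frac{1}{m}\sum_{i>m}\omega(z_i)X_{z_i}^\top X_{z_i},
\qquad
\hat{b}:=\frac{1}{m}\sum_{i>m}\omega(z_i)X_{z_i}^\top(y_i-\hat{v}(z_i)).
\end{equation}
Algorithm~\ref{alg.main} repeats this update on batches that double in size.

\begin{algorithm}[t]
\SetAlgoLined
\KwData{Sample $\{x_i\}_{i\in[n]}$, pilot $\mu_0$, and constants $K$, $\eta$, $\kappa$, $c_1$, $m_0$}
\KwResult{A Lie algebra that approximates $\sym(M)$}
Initialize $\theta:=0$ and $m:=m_0$.\\
\While{at least $2m$ samples are unused}{
Compute~\eqref{eq.prediction} and~\eqref{eq.normal} from the next $2m$ samples.\\
If no tube reports failure and $\hat\Sigma\succeq c_1\id$, replace $\theta$ with the closest member of $\Theta$ to $\theta+\hat\Sigma^{-1}\hat{b}$.\\
Double $m$.
}
Return $e^\theta\g e^{-\theta}$.
\caption{Orbit regression\label{alg.main}}
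\end{algorithm}

\section{Accuracy of orbit regression}

We evaluate estimators by their worst-case expected error over the local model.
The best possible performance is the \textbf{minimax risk}
\[
\mathcal{R}_n(\mu_0,\epsilon,L)
:=\inf_{\hat{\mathfrak{a}}}\sup_{\mu\in\mathcal{P}(\mu_0,\epsilon,L)}\E\dist\big(\hat{\mathfrak{a}}(x_1,\ldots,x_n),\sym(M)\big).
\]

\begin{theorem}
\label{thm.upper}
For every pilot $\mu_0$ and every $L>0$, there exists $\epsilon_0>0$ such that the following hold for $\epsilon\leq\epsilon_0$.
\begin{itemize}
\item[(a)]
If $s=0$, then $\mathcal{R}_n(\mu_0,\epsilon,L)=0$ for every $n>d^2+d$.
\item[(b)]
If $s\geq1$, then $\mathcal{R}_n(\mu_0,\epsilon,L)=O(\rho_n)$, and Algorithm~\ref{alg.main} achieves this bound for suitable constants.
\end{itemize}
\end{theorem}

Part (a) is a dimension count of a familiar type (e.g., \cite{BalanCE}).
Part (b) rests on the fact that each update is a contraction, up to an error of order $\rho_m$:

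\begin{lemma}
\label{lem.one step}
There is a constant $c_1>0$ such that the following holds in the setting of Lemma~\ref{lem.regression} for all small $\eta$ and $\kappa$, and all $m\geq m_0(\eta,\kappa)$.
For each fixed $\theta\in\Theta$, the result $\theta^+$ of one pass through the loop of Algorithm~\ref{alg.main} satisfies
\[
\E\|\theta^+-\theta_\star\|\leq C(\eta+\sqrt{\kappa})\|\theta-\theta_\star\|+C_\kappa\rho_m.
\]
\end{lemma}

\begin{proof}
Put $\Delta:=\theta_\star-\theta$ and $\delta:=\|\Delta\|\leq2\eta$.
Some tube reports failure with probability $O(\kappa)$, in which case the error remains $\delta$.
From here on, we condition on the first $m$ samples and assume that no tube fails.

First, we control $\hat\Sigma$.
Since $\tilde{q}\geq c$ and the measure $\omega\mu_0$ is invariant, we have
\[
\E\hat\Sigma
\succeq c\int\omega(z)\Sigma_z\,d\mu_0(z)
\succeq c\sum_\alpha\int_Q\omega_\alpha(u)\Sigma_{\sigma_\alpha(u)}\,du.
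\]
Each $\omega_\alpha$ is a probability density, so Lemma~\ref{lem.orthogonal}(b) gives $\E\hat\Sigma\succeq2c_1\id$ for some constant $c_1>0$.
Also, $\E\|\hat\Sigma-\E\hat\Sigma\|^2\leq\frac{C}{m}\int\omega^2d\mu_0=O(\kappa)$.
Hence $\hat\Sigma\succeq c_1\id$ outside of an event of probability $O(\kappa)$, on which the error remains $\delta$.
When the update does occur, we have $\|\theta^+-\theta_\star\|\leq c_1^{-1}\|\hat{b}-\hat\Sigma\Delta\|$, since $\Theta$ is convex and contains $\theta_\star$.

Next, we control the equivariant map $e:=v-\hat{v}$.
In a given tube, $f:=v\circ\sigma$ takes values in the vectors fixed by $H$.
Thus $v(z)=R_zf(u(z))$, and~\eqref{eq.regression} gives $R_{z_j}^\top y_j=f(u(z_j))+O(\delta)$.
Let $e_0(z)$ denote the norm of the interpolation error of $f$ at $u(z)$.
By Lemma~\ref{lem.interpolation},
\[
|e|\leq e_0+C\delta
\quad\text{on the tubes},
\qquad
\int\omega^2e_0^2\,d\mu_0\leq C_\kappa m\rho_m^2.
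\]
Now~\eqref{eq.regression} implies
\[
\hat{b}-\hat\Sigma\Delta
=\frac{1}{m}\sum_{i>m}\omega(z_i)X_{z_i}^\top e(z_i)+\frac{1}{m}\sum_{i>m}\omega(z_i)\cdot O(\eta\delta).
\]
The second average has expected norm $O(\eta\delta)$.
The first has standard deviation at most
\[
\Big(\frac{C}{m}\int\omega^2|e|^2d\mu_0\Big)^{1/2}
\leq C_\kappa\rho_m+C\sqrt{\kappa}\,\delta.
\]
To bound its mean, observe that $\omega q\mu_0$ is invariant, and so $\int\omega X_z^\top e\,q\,d\mu_0=0$ by Lemma~\ref{lem.orthogonal}(a).
The mean therefore has norm
\[
\Big\|\int\omega X_z^\top e\,(\tilde{q}-q)\,d\mu_0\Big\|
\leq C\delta\int\omega(e_0+C\delta)\,d\mu_0
\leq C\delta(C_\kappa\sqrt{m}\rho_m+\eta).
\]
Since $\sqrt{m}\rho_m\to0$, this is $O(\eta\delta)$ for $m\geq m_0(\eta,\kappa)$.
Adding these contributions gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
For (a), $M_0$ is a single orbit, and so Lemma~\ref{lem.regression} shows that $M$ has the form $gGx$ with $g\in\operatorname{GL}(d)$, $x\in\R^d$ and $\dim Gx=r$.
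Select any set of this form that contains the sample, and return $g\g g^{-1}$.
If the selected set contains $M$, then it equals $M$, since both are compact connected manifolds of dimension $r$.
In this case, $g\g g^{-1}\subseteq\sym(M)$, and equality holds by dimension.

Compact linear groups and their orbits are real algebraic sets~\cite{OnishchikV}, and $M$ is a connected analytic manifold.
As such, $M\not\subseteq gGx$ implies $\dim(M\cap gGx)\leq r-1$.
The semialgebraic set
\[
\{(g,x,x_1,\ldots,x_n):M\not\subseteq gGx,~x_1,\ldots,x_n\in M\cap gGx\}
\]
then has dimension at most $d^2+d+n(r-1)<nr$.
Its projection to $M^n$ has measure zero, so the estimate is almost surely correct.

For (b), choose $\eta$ and $\kappa$ so that the factor $C(\eta+\sqrt\kappa)$ in Lemma~\ref{lem.one step} is at most $4^{-k}/2$, and then choose $\epsilon_0$ and $m_0\geq2$ accordingly.
Let $a_m$ denote $\E\|\theta-\theta_\star\|/\rho_m$ after the pass with parameter $m$.
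The batches are independent and $\rho_m\leq4^k\rho_{2m}$, and so $a_{2m}\leq a_m/2+C_\kappa$.
Hence $a_m$ is bounded.
The last pass has $m>n/8$, so the final iterate $\hat\theta$ satisfies
\begin{equation}
\label{eq.theta}
\E\|\hat\theta-\theta_\star\|=O(\rho_n).
\end{equation}
The result follows since $\theta\mapsto e^\theta\g e^{-\theta}$ is Lipschitz on $\Theta$.
\end{proof}

The pilot can be selected from the data.
Apart from the smoothness $k$, the only information we need is the dimension $\ell$, which is also an input to Lie PCA:

\begin{theorem}
\label{thm.no pilot}
Given $d$, $k$ and $\ell$, there is a single estimator $\hat{\mathfrak{a}}$ with the following property.
For every manifold $M\subseteq\R^d$ with $\dim\sym(M)=\ell$ and every admissible measure on $M$, it holds that $\dist(\hat{\mathfrak{a}},\sym(M))=O(\rho_n)$ in probability, where $s$ is the cohomogeneity of $M$.
\end{theorem}

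\begin{proof}
Let $\mathcal{A}$ denote the set of measures in question.
First, we cover $\mathcal{A}$ by countably many local models to which Theorem~\ref{thm.upper} applies.
For $K\in\mathbb{N}$, let $\mathcal{A}_K$ consist of the members whose log-density with respect to volume is bounded by $K$ and is $K$-Lipschitz.
Take $\mu_0\in\mathcal{A}_K$.
By changing variables, there are an $L$ and a $C^k$ neighborhood of $M_0$ such that every member of $\mathcal{A}_K$ whose support belongs to this neighborhood lies in $\mathcal{P}(\mu_0,\epsilon_0(\mu_0,L),L)$.
The $C^k$ topology on compact submanifolds is second countable, so countably many of these neighborhoods suffice for each $K$.
Enumerate the resulting models as $\mathcal{P}_1,\mathcal{P}_2,\ldots$.
By Lemma~\ref{lem.regression}, the cohomogeneity is constant on each of them.

Let $\EMD$ denote the earth mover's (i.e., $1$-Wasserstein) distance.
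Applying Arzel\`a--Ascoli to $\phi$ and $\log q$ shows that each $\mathcal{P}_j$ is closed in $\mathcal{A}$ with respect to $\EMD$.
Given the empirical measure $\mu_n$, we run the estimator of the first model $\mathcal{P}_j$ for which $\EMD(\mu_n,\mathcal{P}_j)\leq1/\log n$, returning an arbitrary value if there is none.
Partitioning $\R^d$ into cubes of side $n^{-1/(d+2)}$ gives $\E\EMD(\mu_n,\mu)\leq C_\mu n^{-1/(d+2)}$.
The finitely many models that precede the first one containing $\mu$ have positive distance from $\mu$.
Hence we select that model with probability $1-o(1)$, and Theorem~\ref{thm.upper} gives the result.
\end{proof}

\section{Optimality of orbit regression}

We say a manifold $M$ is \textbf{regular} if for every $x\in M$, the stabilizer of $x$ in $G(M)$ acts trivially on $\R^d/\sym(M)x$.
In other words, every orbit in $M$ is a principal orbit of the action on $\R^d$.
This holds whenever $G(M)$ acts freely on $M$.
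Examples include tori of revolution, for which $s=1$, and the product of a circle with any $s$-dimensional manifold whose symmetry group is finite.

\begin{theorem}
\label{thm.lower}
Suppose $M_0$ is regular and $s\geq1$.
Then for every $\epsilon>0$ and $L>0$, it holds that $\mathcal{R}_n(\mu_0,\epsilon,L)\geq c\rho_n$ for all large $n$.
\end{theorem}

To prove this, we wrinkle $M_0$ at random in a $G$-invariant way and then tilt it.
We will show that, at the sample points, the tilt can be imitated by an undetectable change to the wrinkles.
We measure detectability with the Hellinger distance $\Hel$, that is, the $L^2$ distance between square roots of densities.
Recall that $\Hel$ dominates total variation and does not increase under measurable maps, and that $\Hel^2$ is at most $2$, is jointly convex, and is subadditive over product measures (see, e.g., \cite{Tsybakov}).

Fix a smooth function $p\geq0$ supported in $(-1,1)$ with $\int p^2=1$.
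The first of our two lemmas bounds the cost of changing a random vector, uniformly in its dimension:

\begin{lemma}
\label{lem.hellinger}
Let $\xi\in\R^N$ have independent coordinates with density $p^2$.
Take finitely many vectors $w_j\in\R^N$ and functions $\Psi_j\colon[-1,1]^N\to[-a,a]$ that are $a$-Lipschitz.
Then the laws of $\xi$ and $\xi+\sum_j\Psi_j(\xi)w_j$ have Hellinger distance at most $Ca\sum_j|w_j|$, where $C$ depends only on $p$.
\end{lemma}

\begin{proof}
We may assume $b:=a\sum_j|w_j|\leq1/2$.
Extend each $\Psi_j$ to $\R^N$ by composing with the projection onto the cube, and put $V:=\sum_j\Psi_jw_j$.
For $t\in[0,1]$, the map $S_t:=\id+tV$ is a bi-Lipschitz bijection of $\R^N$.
Since $DV$ has nuclear norm at most $b$ almost everywhere, the Jacobian $J_t$ of $S_t$ lies in $[1-b,e^b]$.
Put $\Omega(\xi):=\prod_ip(\xi_i)$.
After a change of variables, the Hellinger distance equals
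\[
\|\sqrt{J_1}\cdot\Omega\circ S_1-\Omega\|_{L^2}
\leq Cb+\int_0^1a\sum_j\|(\partial_{w_j}\Omega)\circ S_t\|_{L^2}\,dt
\leq Cb+Ca\sum_j\|\partial_{w_j}\Omega\|_{L^2}.
\]
Since $\int pp'=0$, the partial derivatives of $\Omega$ are orthogonal, and so $\|\partial_w\Omega\|_{L^2}=\|p'\|_{L^2}|w|$.
\end{proof}

The second lemma controls the cost of moving one sample while fixing its neighbors.
Put $J:=k$ if $s=1$ and $J:=k+s+1$ otherwise, and define
\[
T(\lambda):=
\begin{cases}
\lambda^{-1}\log^{k-1}(2+\lambda)&\text{if }s=1,\\
\lambda^{-2}&\text{if }s=2,\\
\lambda^{-5/2}&\text{if }s\geq3.
\end{cases}
\]
Fix a norm on the polynomials of degree at most $J$ on $\R^s$.
Let $\Pi(y_1,\ldots,y_j)$ denote the least norm of such a polynomial that equals $1$ at the origin and vanishes at $y_1,\ldots,y_j$.

\begin{lemma}
\label{lem.polynomial}
If $0\leq j\leq J$ and $y_1,\ldots,y_j$ are independent and uniform in the unit ball of $\R^s$, then $\mathbb{P}\{\Pi(y_1,\ldots,y_j)>\lambda\}\leq CT(\lambda)$ for every $\lambda>0$.
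\end{lemma}

\begin{proof}
The case $j=0$ is trivial.
Otherwise, the polynomial $\prod_i(1-\langle y,y_i\rangle/|y_i|^2)$ gives $\Pi\leq C\prod_i|y_i|^{-1}$.
If $s=1$, then $-\log\prod_i|y_i|$ has a gamma distribution with shape $j\leq k$, which gives the claim.
If $s\geq3$, then $\E|y_i|^{-5/2}<\infty$, and we apply Markov's inequality.
The same bound on $\Pi$ settles the case $s=2$ and $j=1$.

Now suppose $s=2$ and $j\geq2$.
At the cost of a factor $j!$, we restrict to the event $|y_1|\leq\cdots\leq|y_j|$.
Let $\vartheta$ denote the angle between $y_1$ and $y_2$.
The line through these points has distance
\[
\frac{|y_1||y_2||\sin\vartheta|}{|y_1-y_2|}\geq\frac{1}{2}|y_1||\sin\vartheta|
\]
from the origin.
We may therefore replace the first two factors of our polynomial with one affine function of norm $O(|y_1|^{-1}|\sin\vartheta|^{-1})$.
A weighted geometric mean of the two resulting bounds gives
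\[
\Pi
\leq C|\sin\vartheta|^{-1/3}|y_2|^{1/3}\prod_{i\in[j]}|y_i|^{-1}
\leq\frac{CW}{|y_1|},
\qquad
W:=|\sin\vartheta|^{-1/3}\prod_{i=2}^j|y_i|^{-1+1/(3J)}.
\]
Under the unrestricted distribution, $W$ is independent of $|y_1|$ and $\E W^2<\infty$.
Hence $\mathbb{P}\{|y_1|<CW/\lambda\}\leq C^2\lambda^{-2}\E W^2$, as desired.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
We proceed in five steps.

\medskip

\textbf{Step I.}
We construct the wrinkles.
By regularity, every orbit of $M_0$ is principal, so there are finitely many tubes whose central parts $u^{-1}([\frac14,\frac34]^s)$ cover $M_0$.
Also, the stabilizer of $z$ acts trivially on $E_z\cong\R^d/T_zM_0$.
In each tube, an orthonormal $C^k$ frame of $E$ along $\sigma(Q)$ therefore extends to an equivariant frame $\{e_a\}_{a\in[d-r]}$.

Put $h:=bn^{-1/s}$ for a small constant $b>0$.
Each tube and each $u_0\in h\mathbb{Z}^s\cap[\frac18,\frac78]^s$ determine a \textbf{cell}, namely the set of points $z$ of the tube for which $t(z):=(u(z)-u_0)/h$ lies in $[-4,4]^s$.
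Every $z\in M_0$ belongs to $O(1)$ cells, and we can measurably assign to $z$ a \textbf{home cell} in which $t(z)\in[-1,1]^s$.
In each cell, $t$ pushes $\mu_0$ to a measure with density $O(h^s)$.
We choose $b$ so small that
\begin{itemize}
\item[(i)]
this density is at most $1/n$, and
\item[(ii)]
the union of the cells containing any given point has $\mu_0$-measure at most $1/(2n)$.
\end{itemize}

Let $\{\varphi_\nu\}_{\nu\in\mathbb{Z}^s}$ denote the real orthonormal trigonometric basis on $[-4,4]^s$, indexed by frequency.
Put $\gamma:=k+s+1/4$ and $\|F\|_{H^\gamma}^2:=\sum_\nu(1+|\nu|)^{2\gamma}\langle F,\varphi_\nu\rangle^2$.
Fix a smooth function $\chi$ that is supported in $[-3,3]^s$ and equals $1$ on $[-1,1]^s$.
Given a constant $\zeta>0$, a cutoff $N$ and coefficients $\xi$, define the equivariant $C^k$ section
\[
v_\xi:=\zeta h^k\sum_{\text{cells }I}~\sum_{a\in[d-r]}~\sum_{|\nu|\leq N}\xi_{I,a,\nu}(1+|\nu|)^{-\gamma}\cdot(\chi\varphi_\nu)\circ t\cdot e_a,
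\]
where each term uses the coordinate and frame of $I$ and vanishes outside of $I$.
Since $\gamma>k+s$ and the cells have bounded overlap,
\[
\|v_\xi\|_k\leq C\zeta\|\xi\|_\infty,
\qquad
\|v_\xi\|_1\leq C\zeta h^{k-1}\|\xi\|_\infty,
\]
uniformly in $N$.
Choose $\zeta$ so that $C\zeta\leq L/2$, and draw the coefficients independently with density $p^2$.
We select $N$ in Step~III.

\medskip

\textbf{Step II.}
We introduce the tilt.
Select a nonzero $A_0\in\g$.
Since $A_0$ is antisymmetric, it is not a scalar matrix, so it fails to commute with some symmetric matrix $B$.
Then $[B,A_0]$ is symmetric and nonzero, and hence lies outside of $\g$.
Given a small $\kappa>0$, put
\[
\delta:=\kappa\rho_n,
\qquad
A:=\delta B,
\qquad
\g':=(\id+A)\g(\id+A)^{-1}.
\]
Our choice of $B$ ensures that $\dist(\g,\g')\geq c\delta$ for large $n$.

Draw $\{z_i\}_{i\in[n]}$ from $\mu_0$, independently of each other and of $\xi$.
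Let $P_0$, $P_1$ and $P_2$ denote the laws of
\[
\{z_i+v_\xi(z_i)\}_{i\in[n]},
\qquad
\{(\id+A)(z_i+v_\xi(z_i))\}_{i\in[n]},
\qquad
\{z_i+v_\xi^A(z_i)\}_{i\in[n]},
\]
respectively.
Conditioned on $\xi$, the first two are independent draws from measures that are invariant under $G$ and $(\id+A)G(\id+A)^{-1}$.
For large $n$, Lemma~\ref{lem.rigidity} shows that the Lie algebras of their supports are exactly $\g$ and $\g'$, and so both measures belong to $\mathcal{P}(\mu_0,\epsilon,L)$.
Averaging the error of an estimator over $P_0$ and $P_1$, the triangle inequality gives Le Cam's bound
\begin{equation}
\label{eq.le cam}
\mathcal{R}_n(\mu_0,\epsilon,L)\geq\tfrac12\dist(\g,\g')\cdot(1-\Hel(P_0,P_1)).
\end{equation}
Conditioned on $\xi$, the laws $P_1$ and $P_2$ consist of independent draws from the same graph, with densities that differ by $O(\delta)$ by Lemma~\ref{lem.graph}(b).
Thus $\Hel^2(P_1,P_2)=O(n\delta^2)=o(1)$.
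It remains to bound $\Hel(P_0,P_2)$.

\medskip

\textbf{Step III.}
We imitate the tilt.
Condition on $\{z_i\}_{i\in[n]}$.
Join two indices when the corresponding points share a cell, call the components of this graph \textbf{clusters}, and let $m_i$ denote the size of the cluster containing $i$.
Since $\delta=o(h)$, Lemma~\ref{lem.graph}(a) shows that $v_\xi(z_i)$ and $v_\xi^A(z_i)$ depend only on the coefficients of the cells that contain $z_i$.
Different clusters are therefore independent under both $P_0$ and $P_2$.

In the home cell of $z_i$, let $\Lambda_i^N\in(0,\infty]$ denote the least $H^\gamma$ norm of a member of $\operatorname{span}\{\varphi_\nu\}_{|\nu|\leq N}$ that equals $1$ at $t(z_i)$ and vanishes at $t(z_j)$ for every other $z_j$ in this cell.
If it is finite, then for each $a\in[d-r]$, there is a coefficient vector $w_{i,a}$ supported on this cell such that
\[
|w_{i,a}|=\frac{\Lambda_i^N}{\zeta h^k},
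\qquad
v_{w_{i,a}}(z_i)=e_a(z_i),
\qquad
v_{w_{i,a}}(z_j)=0\quad(j\neq i).
\]
Put $\Psi_{i,a}(\xi):=\langle v_\xi^A(z_i)-v_\xi(z_i),e_a(z_i)\rangle$.
By Lemma~\ref{lem.graph}(c) and (d), this function has supremum and Lipschitz constant $O(\delta)$.
Given a cluster $S$, consider
\[
\xi':=\xi+\sum_{i\in S}\sum_{a\in[d-r]}\Psi_{i,a}(\xi)w_{i,a}.
\]
Since $v_\xi$ is linear in $\xi$, we have $v_{\xi'}(z_i)=v_\xi^A(z_i)$ for every $i\in S$.
Put $\tau:=\delta n^{k/s}$.
By Lemma~\ref{lem.hellinger}, the two conditional laws of the observations in $S$ have squared Hellinger distance at most
\[
\min\Big\{2,\,C\tau^2\Big(\sum_{i\in S}\Lambda_i^N\Big)^2\Big\}
\leq C|S|\sum_{i\in S}\min\{1,(\tau\Lambda_i^N)^2\}.
\]
This bound is trivially valid if some $\Lambda_i^N$ is infinite.
We now sum over clusters and average over $\{z_i\}_{i\in[n]}$.
As $N\to\infty$, $\Lambda_1^N$ almost surely decreases to the least norm $\Lambda$ of an interpolant in all of $H^\gamma$.
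Indeed, the Fourier series of such an interpolant converges both in $H^\gamma$ and uniformly, and the vanishing errors at the nodes can be corrected by fixed trigonometric polynomials.
By dominated convergence, we may choose $N$ in terms of $n$ and $\kappa$ so that
\begin{equation}
\label{eq.cluster bound}
\Hel^2(P_0,P_2)\leq Cn\cdot\E\big[m_1\min\{1,\tau^2\Lambda^2\}\big]+\frac{1}{n}.
\end{equation}

\medskip

\textbf{Step IV.}
We claim that
\begin{equation}
\label{eq.tail}
\E\big[m_1\mathbf{1}_{\{\Lambda>\lambda\}}\big]\leq CT(\lambda)
\qquad
(\lambda>0).
\end{equation}
First, fix a set $S_0$ of indices containing $1$.
Each member of the cluster of $1$ is the end of a self-avoiding path that starts in $S_0$ and never returns to $S_0$.
By (ii), the conditional expectation of the number of such paths of length $l$ is at most $|S_0|2^{-l}$.
Therefore
\begin{equation}
\label{eq.cluster size}
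\E\big[m_1\,\big|\,\{z_i\}_{i\in S_0}\big]\leq2|S_0|.
\end{equation}

Next, condition on $z_1$, and put $y_i:=t(z_i)-t(z_1)$ for the other points $z_i$ in its home cell.
If the unit ball contains at most $J$ of the $y_i$, then select all of these and put $R:=1$.
Otherwise, select the $J$ shortest, and let $R$ be the smallest member of $\{1,\frac12,\frac14,\ldots\}$ for which the ball of radius $R$ contains more than $J$ of the $y_i$.
Either way, we have selected every $y_i$ of length at most $R/2$.
Let $P$ be the polynomial that achieves $\Pi$ for the selected points $y_i/R$, and fix a smooth function $\beta$ supported in the ball of radius $1/2$ with $\beta(0)=1$.
Then $t\mapsto(P\beta)((t-t(z_1))/R)$ is a valid interpolant.
For each integer $l\leq\lceil\gamma\rceil$, scaling shows that its $H^l$ norm is $O(R^{s/2-l}\|P\|)$, and H\"older's inequality extends this to $l=\gamma$.
Thus
\[
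\Lambda\leq CR^{s/2-\gamma}\|P\|.
\]
Now take a union bound over $R$ and over the tuple of selected indices, extended in the second case by one more index $i$ with $|y_i|\leq R$.
There are at most $n^j$ tuples of length $j$, and by (i), the joint density of each is at most $n^{-j}$.
Combining Lemma~\ref{lem.polynomial} with~\eqref{eq.cluster size} gives
\[
\E\big[m_1\mathbf{1}_{\{\Lambda>\lambda\}}\big]
\leq C\sum_{R\in\{1,\frac12,\frac14,\ldots\}}R^{s(J+1)}\,T(c\lambda R^{\gamma-s/2}).
\]
If $s=1$, each term is at most $CR^{k+1}R^{-k-3/4}T(\lambda)=CR^{1/4}T(\lambda)$.
If $s\geq2$, then $J\geq\gamma$, and each term is at most $CR^{s(J+1)}R^{-s\gamma}T(\lambda)\leq CRT(\lambda)$.
This proves~\eqref{eq.tail}.

\medskip

\textbf{Step V.}
We integrate the tail.
By~\eqref{eq.tail} and~\eqref{eq.cluster size},
\[
\E\big[m_1\min\{1,\tau^2\Lambda^2\}\big]
\leq C\tau^2\Big(1+\int_1^{1/\tau}\lambda T(\lambda)\,d\lambda\Big)
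\leq C\cdot
\begin{cases}
\tau\log^{k-1}(1/\tau)&\text{if }s=1,\\
\tau^2\log(1/\tau)&\text{if }s=2,\\
\tau^2&\text{if }s\geq3.
\end{cases}
\]
In these three cases, $\tau$ equals $\kappa n^{-1}(\log n)^{1-k}$, $\kappa(n\log n)^{-1/2}$ and $\kappa n^{-1/2}$, respectively.
Then~\eqref{eq.cluster bound} gives $\limsup_n\Hel^2(P_0,P_2)\leq C\kappa$.
For a sufficiently small constant $\kappa$, we obtain $\Hel(P_0,P_1)\leq1/2$ for all large $n$, and the result follows from~\eqref{eq.le cam}.
\end{proof}

\section{Application to density estimation}

Lie PCA was designed to simulate new draws from the distribution behind a sample.
Orbit regression returns the Lie algebra of a compact group, and so we can simulate draws using all of that group.
For $\theta\in\Theta$, let $\mu^\theta$ denote the law, given the sample, of $e^\theta ge^{-\theta}x_t$, where $g$ is Haar distributed on $G$ and $t$ is uniform on $[n]$.
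Our estimate of $\mu$ is $\mu^{\hat\theta}$, while an oracle that knows the symmetry group would use $\mu^{\theta_\star}$.
To first order, the oracle has no advantage:

\begin{theorem}
\label{thm.density}
In the setting of Theorem~\ref{thm.upper}(b), the largest distance to $M$ from a point in the support of $\mu^{\hat\theta}$ has expectation $O(\rho_n)$, and
\[
\E\EMD(\mu^{\hat\theta},\mu)=(1+o(1))\cdot\E\EMD(\mu^{\theta_\star},\mu).
\]
\end{theorem}

\begin{proof}
Using the same $g$ and $t$ couples $\mu^{\hat\theta}$ with $\mu^{\theta_\star}$ in such a way that every point moves by $O(\|\hat\theta-\theta_\star\|)$.
Since $\mu^{\theta_\star}$ is supported on $M$, the first claim follows from~\eqref{eq.theta}, as does $\E\EMD(\mu^{\hat\theta},\mu^{\theta_\star})=O(\rho_n)$.
On the other hand, $\mu^{\theta_\star}$ is supported on $n$ orbits.
Identify $M$ with $M_0$ as in Lemma~\ref{lem.regression}, and fix a tube.
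For small $a>0$, the points in its central part that are within distance $a$ of these orbits have measure $O(na^s)$.
Taking $a=cn^{-1/s}$ shows that $\EMD(\mu^{\theta_\star},\mu)\geq cn^{-1/s}$.
Since $\rho_n=o(n^{-1/s})$, the triangle inequality gives the second claim.
\end{proof}

\section{Discussion}

For regular manifolds, Theorems~\ref{thm.upper} and~\ref{thm.lower} determine the minimax risk up to constant factors.
Several questions remain.
First, our upper bound allows arbitrary orbits, but our lower bound does not.
Non-principal orbits are confined to algebraic subsets of $\R^d$ that might be easier to learn, and we do not know the optimal rate in their presence.
Second, we assumed that the distribution is invariant, as is implicit in data augmentation.
This assumption is what makes the interpolation errors cancel in Lemma~\ref{lem.one step}.
What is the rate when only the support is symmetric?
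Third, our samples lie exactly on the manifold, and we have not studied how noise degrades~\eqref{eq.rate}.
Finally, each pass of Algorithm~\ref{alg.main} is a least squares problem, but the selection of the pilot in Theorem~\ref{thm.no pilot} is not practical.
It is natural to try building the pilot from Lie PCA and the rounding procedure of~\cite{EnnesT}.
We also do not know the exact rate of Lie PCA itself, which may benefit from cancellation among its tangent space errors.

\end{document}
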